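# Behind the polynomial characterizability barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-deterministic automata and context-free grammars lack characteristic samples of polynomial size because the strings needed to tell them apart can be very long. We show that removing this obstacle does not help. Unless the polynomial hierarchy collapses, even acyclic non-deterministic automata cannot be identified from polynomial time and data, not even by a learner that asks membership queries and returns arbitrary context-free grammars. We also locate the barrier for description classes in general: for learners with advice that settle on one description, a characteristic sample has exactly the power of an NP oracle relative to the target. Residual automata escape the new obstacle. We identify the canonical residual tree automaton from a sample that is polynomial in its own number of states and in the size of the relevant trees and contexts, however large the deterministic automaton is.

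**Keywords:** Grammatical inference, characteristic samples, polynomial characterizability, residual automata, polynomial hierarchy

## 1 Introduction

Grammatical Inference asks which kinds of information allow an algorithm to recover a description of an unknown language L efficiently. Three kinds will concern us.

- *Membership queries (MQs):* The learner names a string and is told whether it belongs to L.
- *Equivalence queries (EQs):* The learner proposes a description and, if it is wrong, obtains a string on which it errs.
- *Characteristic samples:* A teacher who knows L selects labeled examples. The learner must succeed on every correctly labeled set that includes them.

Deterministic finite-state automata (DFA) can be learned efficiently from the first two sources together [2] and from the third alone [15]. De la Higuera [10] studied the third source for arbitrary description classes and related it to the teaching model of Goldman and Mathias [16]. He showed that non-deterministic automata (NFA) and context-free grammars (CFGs) are not *polynomially characterizable*. The reason is that two small descriptions may differ only on very long strings.

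This leaves open whether length is the whole difficulty. The usual hardness results do not decide the matter, since the teacher has unlimited computing power and may even spell out the target inside an example. The learner's problem is that other examples may spell out other descriptions.

Kasprzik [18] raises the issue for residual string and tree automata (RFSA [12], RFTA [9]). These can be exponentially smaller than deterministic automata, yet the learners in [6, 11, 18] are analyzed in terms of the deterministic size. She calls this *horizontal* exponentiality. She also conjectures that the difficulty of learning grammars from MQs and EQs is explained by a lack of polynomial characterizability, and leaves the exact relationship open. Moerman and Sammartino [20] likewise ask for a residual learner whose cost depends on the length of characterizing words instead of the DFA.

We prove three theorems.

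- **Theorem 1** gives an exact criterion for polynomial characterizability, for learners with advice that settle on one description. It implies that MQs add nothing to a characteristic sample for such learners.
- **Theorem 2**, our main result, exhibits a second barrier, which is computational. It affects NFA and CFGs even when every word of the target is shorter than its description. We know of no earlier lower bound for these classes that applies to short words and an unrestricted teacher.
- **Theorem 3** shows, without assumptions or advice, that residual automata are not affected by it.

| *targets* | *arbitrary languages* | *finite languages* |
|---|---|---|
| DFA | yes [15] | yes [15] |
| RFSA | no [11] | **yes** (Theorem 3) |
| NFA | no [10] | **no**, unless PH collapses (Theorem 2) |

Figure 1: Identification from polynomial time and data

Several ingredients are borrowed. Theorem 1 combines the simulation of queries by examples [16] with arguments from the theory of symmetric alternation [8, 22]. The languages in Theorem 2 use the cheat sheets of [1]. Cheat sheets with shared cells addressed by a gap problem occur in communication complexity in [14, 26], and our use of list decoding is related to the use of dispersers in [24].

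Section 2 fixes definitions and tools, Section 3 presents the results, and Section 4 returns to the conjecture from [18]. Three proofs are given in Appendix A.1.

## 2 Preliminaries

### 2.1 Samples and queries

A *description class* is a set $\mathcal D$ of non-empty binary strings $D$, each describing a language $\mathcal L(D)\subseteq\{0,1\}^*$, such that '$D\in\mathcal D$?' and '$w\in\mathcal L(D)$?' are decidable in polynomial time. The size of $D$ is its length. A finite set $X$ of strings has size $\|X\|=\sum_{w\in X}(|w|+1)$. We write $X^L$ for the *sample* obtained by labeling its members according to $L$.

A *learner* is a deterministic algorithm that maps a sample, given in sorted order, to a description in time polynomial in the size of the sample. An algorithm *with advice* may also read a tape holding one fixed infinite bit string, which is the same for all inputs and all targets.

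**Definition 1** *A finite set $X$ is* characteristic *for $L$ and a learner if the learner returns a description of $L$ on $Y^L$ for every finite $Y\supseteq X$. It is* stable *if that description does not depend on $Y$. A class $\mathcal D$ is* (stably) polynomially characterizable *if, for some learner with outputs in $\mathcal D$, every $\mathcal L(D)$ has a (stable) characteristic set of size polynomial in $|D|$.*

Some authors include stability in the definition, see for example [5]. It is automatic for learners that return a canonical form. In [10] the output must also agree with every input sample. Omitting this requirement strengthens our lower bound. It can be restored whenever some description agreeing with a given sample is constructible in polynomial time.

**Definition 2** *$\mathcal D$ has* short witnesses *if there is a polynomial $\lambda$ such that any two inequivalent descriptions of size at most $s$ differ on a string of length at most $\lambda(s)$.*

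**Definition 3** *An* existential query (∃Q) *about $L$ asks whether a given Boolean circuit is satisfiable. The circuit may contain $L$-gates, which test their input string for membership in $L$.*

*$\mathcal D$ is* identifiable from ∃Qs *if some algorithm with input $1^s$ and access to ∃Qs always halts in time polynomial in $s$, and returns a description of $L$ in $\mathcal D$ whenever $L$ has one of size at most $s$. A randomized algorithm must succeed with probability at least $2/3$.*

Thus ∃Qs amount to an $\mathrm{NP}^L$ oracle. They can simulate MQs and, by prefix search, EQs restricted to strings of bounded length.

### 2.2 Trees and residual languages

We use the notation of [18]. Fix a finite ranked alphabet $\Sigma$ of maximal rank $\rho\ge1$. A *context* $e$ is a tree with exactly one leaf $\Box$, and $e[\![t]\!]$ results from replacing that leaf by the tree $t$. Sizes count nodes, and Definition 1 carries over to trees.

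The *residuals* of a tree language $L$ are the sets $t^{-1}L=\{e\mid e[\![t]\!]\in L\}$. A residual is *prime* if it is not the union of the residuals strictly contained in it. A regular language has finitely many residuals, so each of them is the union of the primes it contains.

The *canonical RFTA* $\mathcal R_L$ has the primes as states, and the accepting ones are those containing $\Box$. For a symbol $f$ of rank $h$, it has a transition from $t_1^{-1}L,\dots,t_h^{-1}L$ to $\gamma$ iff $\gamma\subseteq f(t_1,\dots,t_h)^{-1}L$. It recognizes $L$ [9]. For strings, viewed as non-branching trees, this is the canonical RFSA.

**Definition 4** *For regular $L$, let $\ell_L$ be the least $\ell$ such that*

- *(a) every prime equals $t^{-1}L$ for a tree $t$ of size at most $\ell$,*
- *(b) for all residuals $\gamma\not\subseteq\gamma'$, the set $\gamma\setminus\gamma'$ contains a context of size at most $\ell$, and*
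- *(c) every prime $\gamma$ contains a context of size at most $\ell$ that lies in no residual $\gamma'\subsetneq\gamma$.*

In the terms of [18], conditions (b) and (c) say that the contexts of size at most $\ell$ are exclusive and p-exclusive for $L$.

### 2.3 Tools

The *density* of a set $Y\subseteq\{0,1\}^h$ is $|Y|/2^h$.

**Fact 1** ([4]) *With an NP oracle, a uniformly distributed satisfying assignment of a satisfiable circuit can be drawn in randomized polynomial time, apart from an exponentially small probability of reporting failure.*

The algorithm treats the circuit as a black box, so it also works for circuits with $L$-gates and ∃Qs.

**Fact 2** ([23, 21]) *Let $q$ be prime and $E\subseteq\mathbb F_q^2$ with $|E|\le q^2/(20n)$. At most $q$ polynomials of degree below $n$ pass through more than $q/2$ points of $E$. They can be listed deterministically in time polynomial in $q$.*

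Indeed, some non-zero $Q(X,Y)$ of degree at most $q/4$ in $X$ and $q/(4n)$ in $Y$ vanishes on $E$. Each polynomial $a$ in question satisfies $Q(X,a(X))=0$, and these roots are found as in [21].

**Fact 3** ([13], Theorem 1.1) *There is a randomized algorithm with the following property. Given $\eta,\delta>0$, membership tests for a set $Y\subseteq\{0,1\}^h$ of density at least $\eta$, and a uniformly random $\xi\in\{0,1\}^h$, it runs in time polynomial in $h/(\eta\delta)$. With probability at least $1-\delta$ it returns a point of $Y$ at Hamming distance $O(\sqrt{h\ln(1/(\eta\delta))})$ from $\xi$.*

Let (H) be the standard derandomization hypothesis that some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits with SAT gates of size $2^{\Omega(n)}$ for all large $n$.

**Fact 4** ([19]) *Under (H), one can compute in time polynomial in $h$ a subset of $\{0,1\}^h$ that meets every set of density at least $1/2$ decided by a circuit of size at most $h$ with SAT gates.*

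## 3 One criterion, two barriers

### 3.1 The general case

A learner that succeeds on all supersets of a characteristic set can be used as a referee: we merge several candidate sets and observe what it returns. The following lemma turns such a referee into a search procedure. It is a list version of the elimination argument behind Cai's theorem [8], and it is proven in Appendix A.1.

**Lemma 1** *Let SEL be a circuit, possibly with $L$-gates, that maps random bits and $2K$ pairs from $\{0,1\}^N\times\{0,1\}^N$ to a list of at most $K$ strings. Assume that for fixed random bits the list does not depend on the order of the pairs.*

*Let $(a^*,X^*)$ be* dominant*, meaning that on every input containing this pair, $a^*$ is listed with probability at least $1-1/(100N)$. Then a randomized polynomial-time algorithm with ∃Qs, given only SEL, returns a list containing $a^*$ with probability at least $2/3$.*

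**Theorem 1** *If all algorithms may take advice, the following are equivalent for every description class $\mathcal D$.*

1. *$\mathcal D$ is stably polynomially characterizable.*
2. *$\mathcal D$ is stably polynomially characterizable by a learner that may also ask MQs.*
3. *$\mathcal D$ is identifiable from ∃Qs by a randomized algorithm.*
4. *$\mathcal D$ is identifiable from ∃Qs by a deterministic algorithm.*

*Each condition implies short witnesses. For algorithms without advice, $(4)\Rightarrow(1)\Rightarrow(2)\Rightarrow(3)$ still holds, and $(3)\Rightarrow(4)$ holds under (H).*

**Proof.** The implications $(1)\Rightarrow(2)$ and $(4)\Rightarrow(3)$ are trivial. We first derive short witnesses. Let $L,L'$ have descriptions of size at most $s$.

Under (2), let the monotone polynomials $p$ and $T$ bound the characteristic sets and the running time. Suppose $L$ and $L'$ agree up to length $p(s)+T(2p(s))$. On the union of their characteristic sets the learner then has the same run for both, so $L=L'$.

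Under (3), with time bound $T(s)$, agreement up to length $T(s)$ gives the same output distribution for both languages. Since both success probabilities exceed $1/2$, again $L=L'$.

Consequently, given $s$, a single ∃Q *tests* whether a proposed member of $\mathcal D$ describes the target.

$(2)\Rightarrow(3)$: Encode descriptions of size at most $T(p(s))$ and sets of size at most $p(s)$ by $N=\mathrm{poly}(s)$ bits, reading malformed codes of sets as $\emptyset$. Let $K=1$. On $(a_1,X_1),(a_2,X_2)$, let SEL list the learner's output on $(X_1\cup X_2)^L$, or nothing if that output is too long. Labels and MQs are computed by $L$-gates. A stable characteristic set, paired with the description it induces, is dominant. We apply Lemma 1 and test every member of the resulting list.

$(3)\Rightarrow(4)$: As outputs can be tested, it suffices to have polynomially many coin sequences such that for each target one of them succeeds. There are fewer than $2^{s+1}$ targets. On a given target, $s+1$ independent sequences all fail with probability at most $3^{-(s+1)}$. So a suitable list exists for each $s$, and we interleave these lists with the previous advice.

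Now assume (H) and no advice. For a fixed target, the successful coin sequences are decided by a circuit with SAT gates whose size is a fixed polynomial in $s$. This circuit uses a description of the target to evaluate $L$-gates, runs the algorithm, and tests the output. Fact 4 provides the list.

$(4)\Rightarrow(1)$: Let $B$ be the deterministic algorithm. A *record for $s$* is a string encoding $1^s$ and a sequence of entries, each either 'no' or 'yes, $z$'. A sample *confirms* the record if both of the following hold:

- On input $1^s$ and with these answers, $B$ asks exactly one query per entry.
- For each entry 'yes, $z$', the queried circuit evaluates to 1 on $z$, where the value of every $L$-gate must be supplied by a label in the sample.

The learner looks for confirmed records among the strings of its sample. For each $s$ that occurs, it takes the lexicographically greatest answer sequence, with yes > no, and computes the corresponding output $D_s$ of $B$. It returns $D_s$ for the least $s$ such that $D_s$ lies in $\mathcal D$ and agrees with the sample. If there is no such $s$, it returns a fixed description. All this takes polynomial time.

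Let $L=\mathcal L(D)$. For every $s\le|D|$ we put into $X$

- a record of the true run of $B$ on $1^s$,
- the strings needed to confirm that record, and
- a shortest string on which the output of that run errs, if the output is an incorrect member of $\mathcal D$.

Because of short witnesses, $\|X\|$ is polynomial in $|D|$.

Consider a sample of $L$ that includes $X$, and let $s\le|D|$. A confirmed 'yes' is always true. So where a confirmed record first departs from the true answers, it says 'no' instead of 'yes'. The true sequence is therefore the greatest, and $D_s$ is the true output. The incorrect ones among these outputs are refuted by $X$, and $D_{|D|}$ is correct. Hence the learner returns the first correct one, whatever else the sample contains. ■

**Corollary 1** *Suppose equivalence in $\mathcal D$ is decidable in polynomial time, with a separating string being returned in the negative case. Then $\mathcal D$ is stably polynomially characterizable with advice, and under (H) without advice.*

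**Proof.** We verify (2). The learner treats every sample string that belongs to $\mathcal D$ as a candidate. For each inequivalent pair it asks an MQ for the separating string and discards the candidate that errs. It returns the first survivor in length-lexicographic order. If $D^*$ is the first description of $L$ in that order, then $\{D^*\}$ is a stable characteristic set. ■

**Remark** These samples use strings as carriers of coded information, and they need not be efficiently constructible. Theorem 1 describes what the definition permits, and hence what a lower bound has to overcome. ♢

### 3.2 The non-deterministic case

An acyclic NFA accepts only words shorter than its number of states, so this class has short witnesses.

**Theorem 2** *Suppose there is a learner for which every acyclic NFA over $\{0,1\}$ has a characteristic set of polynomial size. The learner may use advice and MQs and may return arbitrary CFGs, and the sets need not be stable. Then $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$, and the polynomial hierarchy collapses to its third level.*

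*Conversely, if $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$, then acyclic NFA are stably polynomially characterizable with advice.*

#### 3.2.1 The target languages

Let $\varphi(a,b)$ be a Boolean circuit of size at most $n$, inputs included. We assume throughout that $n$ is sufficiently large. Call $a$ a *solution* if $\varphi(a,b)=1$ for all $b$. Deciding whether a solution exists is $\Sigma_2^p$-complete. Let $q$ be the least prime with $q\ge n^4$, so that $q\le 2n^4$, and set

$$c=\lceil6\log_2n\rceil,\qquad k=2^c,\qquad d=\lfloor q^2/(20n)\rfloor .$$

We read the bits of $a$ as the coefficients of a polynomial over $\mathbb F_q$ of degree below $n$. For $E\subseteq\mathbb F_q^2$ with $|E|\le d$, let $List(E)$ be the set of all $a$ such that $(i,a(i))\in E$ for more than $q/2$ values of $i$. By Fact 2 it has at most $q$ members and can be computed in polynomial time.

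A *table* $y$ consists of bits $y_g(i,v)$ for $1\le g\le c$ and $i,v\in\mathbb F_q$. An *address* is a string $j\in\{0,1\}^c$. Let

$$Err_j(y)=\{(i,v)\mid y_g(i,v)\ne j_g\text{ for some }g\}.$$

**Definition 5** *A table $y$* points to *$j$ if $|Err_j(y)|\le d$ and $List(Err_j(y))$ contains no solution.*

This is an NP property: a certificate gives, for each listed $a$, some $b$ with $\varphi(a,b)=0$. By the Cook–Levin construction we can therefore compute in polynomial time 3-CNF formulas $\Psi_j(y,u)$, with $u\in\{0,1\}^m$ and $m=\mathrm{poly}(n)$, such that

$$y\text{ points to }j\iff\Psi_j(y,u)\text{ holds for some }u.$$

A *well-formed* word consists of $3(cq+1)$ *segments*, each preceded by a single symbol 0, which we call a *marker*.

- For each pair $(g,i)$, in lexicographic order, there are three segments of $q$ bits. Their bitwise sum modulo 2 is the row $y_g(i,\cdot)$ of a table $y$.
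- The last three segments have $km$ bits each. Their sum is a sequence of *cells* $u_j\in\{0,1\}^m$, one for each address.

The three summands of a table entry or of a cell are its *shares*. All well-formed words have the same length $M=\mathrm{poly}(n)$.

**Definition 6** *$L_\varphi$ is the set of well-formed words in which $\Psi_j(y,u_j)$ is false for every address $j$.*

Given $\varphi$, membership in $L_\varphi$ is decidable in polynomial time.

**Lemma 2** *If $\varphi$ has a solution, then $L_\varphi$ is accepted by an acyclic NFA of size polynomial in $n$.*

**Proof.** Let $a$ be a solution. Let $J(y)$ be the address whose $g$-th bit is the majority of the bits $y_g(i,a(i))$ for $i\in\mathbb F_q$. If $\Psi_j(y,u_j)$ holds, then $y$ points to $j$, so $a\notin List(Err_j(y))$. As $q$ is odd, more than half of the points $(i,a(i))$ lie outside $Err_j(y)$, and thus $J(y)=j$. Hence a well-formed word is in $L_\varphi$ iff the single formula $\Psi_{J(y)}(y,u_{J(y)})$ is false.

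The NFA guesses $j$ and a clause of $\Psi_j$. It then checks deterministically that the word is well-formed, that $J(y)=j$, and that the clause is false. Besides its guess and the current position, it stores a counter up to $q$, one parity bit for the current entry $y_g(i,a(i))$, and three parity bits for the variables of the clause. ■

The converse holds in a constructive form, which is proven in Appendix A.1.

**Lemma 3** *There is a randomized algorithm EXTRACT whose input consists of $\varphi$, a grammar $G$ in Chomsky normal form with at most $2^n$ nonterminals, and $\varepsilon\in[2^{-n},1]$. It runs in time polynomial in $n$, $|G|$ and $1/\varepsilon$, and returns at most $kq$ strings. If $\mathcal L(G)=L_\varphi$, then with probability at least $1-5\varepsilon$ one of them is a solution.*

#### 3.2.2 Why does it work?

A small grammar cannot inspect all $k$ cells, because the shares of each cell lie far apart. It must use the table to decide which cells matter. Nor can it read the whole table, so a few changed entries suffice to mislead it. Such a mistake is harmless only if the changed entries decode to a solution. Every correct small grammar thus reveals a solution.

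It is essential that the bound $kq$ does not depend on $|G|$. A learner that receives the union of many candidate samples may return a larger grammar, but that grammar still singles out only a few candidates.

**Proof of Theorem 2.** First let $\varphi$ have exactly one solution $a^*$. By Lemma 2, $L_\varphi$ has a characteristic set $X^*$ whose size is bounded by a fixed polynomial in $n$. Encode the strings $a$ and all sets within that bound by $N=\mathrm{poly}(n)$ bits. Put $K=kq$ and $\varepsilon=1/(500N)$.

On pairs $(a_1,X_1),\dots,(a_{2K},X_{2K})$, let SEL do the following.

1. Label $X_1\cup\dots\cup X_{2K}$ according to $L_\varphi$.
2. Run the learner on this sample, answering its MQs according to $L_\varphi$.
3. Convert the output into Chomsky normal form and apply EXTRACT.

The grammar has size polynomial in $n$, so Lemma 3 applies for large $n$. Moreover, SEL is an ordinary circuit without $L$-gates. It can be built in polynomial time from $\varphi$ and a polynomially long prefix of the advice.

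If $(a^*,X^*)$ is among the pairs, the grammar generates $L_\varphi$. As $a^*$ is the only solution, it is then listed with probability at least $1-1/(100N)$. So this pair is dominant. By Lemma 1, an NP oracle lets us find a list containing $a^*$ with probability at least $2/3$. One further NP query per member decides whether that member is a solution.

For arbitrary $\varphi$, we first conjoin random affine equations on $a$. By [25], if there is any solution, then exactly one remains with probability $\Omega(1/n)$. We run the procedure on the new circuit, with $n$ increased accordingly, and accept if a solution is found. This never accepts wrongly. Repetition makes the error small enough to fix one coin sequence for all inputs of a given length. Hence $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [17], relativized to SAT, gives $\mathrm{PH}=\Sigma_3^p$.

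For the converse we verify condition (3) of Theorem 1. An acyclic NFA of size at most $s$ accepts only words shorter than $s$. With words padded to a common length, its language has a circuit of size polynomial in $s$. By [7], such a circuit can be learned in expected polynomial time from an NP oracle and EQs with circuits as hypotheses. Both are simulated by ∃Qs, so we obtain a circuit $C$ for the target. Whether some acyclic NFA of size at most $s$ with a given code prefix agrees with $C$ is a $\Sigma_2^p$ question. By assumption it can be answered with ∃Qs and advice, and prefix search finds the NFA. ■

**Remark** Unless the hierarchy collapses, NFA, linear grammars and CFGs thus remain uncharacterizable even if samples may also grow polynomially with the length of the longest word of a finite target. The same holds for non-deterministic tree automata, which include NFA as the non-branching case. ♢

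### 3.3 The residual case

For residual automata, Theorem 1 suggests looking for a short sequence of existential searches. The searches we need are simple enough to be carried out directly on a sample, without coding or advice.

Given a sample $S$ of trees, we call a tree *positive* or *negative* if it occurs in $S$ with that label. The following searches range over the subtrees and contexts of positive trees.

- EXCLUDE$(t,t')$ seeks $e$ such that $e[\![t]\!]$ is positive and $e[\![t']\!]$ is negative.
- NEW$(Q)$ seeks $(t,e)$ such that $e[\![t]\!]$ is positive and, for every $p\in Q$, either $e[\![p]\!]$ is negative or EXCLUDE$(p,t)$ succeeds.
- SHRINK$(t,e,E)$ seeks $(t',e')$ such that $e[\![t']\!]$ and $e'[\![t]\!]$ are positive and $e''[\![t']\!]$ is negative for all $e''\in E\cup\{e'\}$.

Each search returns its least solution, or fails if there is none. Contexts are ordered by size, pairs by the size of their larger component, and ties are broken lexicographically. The learner PRIMES is given in Figure 2.

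```
Input: A sample S.   Output: A tree automaton.

1  Q := ∅;
2  while fewer than ‖S‖ rounds are done and NEW(Q) returns (t,e) do
3      E := ∅;
4      while SHRINK(t,e,E) returns (t',e') do
5          if EXCLUDE(t',t) returns e'' then E := E ∪ {e''};
6          else { t := t'; E := E ∪ {e'}; }
7      Q := Q ∪ {t};
8  return the automaton with states Q, the positive ones accepting, and
       all transitions ⟨f, p1…ph, p⟩ for which EXCLUDE(p, f(p1,…,ph)) fails.
```

Figure 2: The algorithm PRIMES

**Theorem 3** *PRIMES runs in polynomial time. Every regular tree language $L$ with $n$ prime residuals has a stable characteristic set on which PRIMES returns $\mathcal R_L$. This set consists of $O(n^3+|\Sigma|n^{\rho+1})$ trees with at most $(\rho+1)\ell_L$ nodes each.*

**Proof.** On any sample, the inner loop maintains that every context in $E$ is negative with $t$. The context added in line 5 is new, because it is positive with $t'$ while all of $E$ is negative with $t'$. The one added in line 6 is new because it is positive with the old $t$. So both loops make at most $\|S\|$ rounds, and the running time is polynomial for fixed $\Sigma$.

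Now consider the *ideal run*, in which all trees are labeled according to $L$ and the bound in line 2 is dropped. Write $R(t)$ for $t^{-1}L$. Here EXCLUDE$(t,t')$ fails iff $R(t)\subseteq R(t')$. By Definition 4(b), any context it returns has size at most $\ell_L$.

We show by induction that the members of $Q$ represent distinct primes and have size at most $\ell_L$.

Suppose $(t,e)$ solves NEW$(Q)$. Then some prime $\gamma\subseteq R(t)$ contains $e$, and the condition of NEW prevents $\gamma$ from being represented in $Q$. Conversely, for a prime that is not represented, the tree and the context given by (a) and (c) form a solution. So NEW succeeds exactly when a prime is missing, and both components of its result $(t_0,e)$ have size at most $\ell_L$.

The inner loop maintains
$$e\in R(t)\subseteq R(t_0)\quad\text{and}\quad R(t)\cap E=\emptyset .$$
Each round adds to $E$ a context from $R(t')$ or from $R(t)$, both of which were disjoint from $E$. That context therefore lies in a prime that was disjoint from $E$ before. Hence there are at most $n$ rounds.

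If SHRINK has a solution $(t',e')$, choose a prime $\gamma\subseteq R(t')$ containing $e$. It is disjoint from $E$, and $R(t)\not\subseteq\gamma$. By (a) and (b) there is then a solution whose components have size at most $\ell_L$, so the least solution has this property too.

When SHRINK fails, no residual strictly inside $R(t)$ contains $e$, since it would yield a solution. So $R(t)$ is prime. It is not yet represented, because $e\in R(t)\subseteq R(t_0)$ and $(t_0,e)$ solved NEW. This completes the induction. The ideal run thus finds all $n$ primes, and line 8 returns $\mathcal R_L$.

Let $X$ consist of the final set $Q$ and, for each successful search of the ideal run, the trees whose labels establish its result. The successful searches comprise

- $n$ calls of NEW, with at most $2n+1$ trees each,
- at most $n^2$ calls of SHRINK, with at most $n+3$ trees each, and
- at most $n^2+|\Sigma|n^{\rho+1}$ further calls of EXCLUDE, with two trees each.

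The largest trees have the form $e[\![f(p_1,\dots,p_h)]\!]$ and at most $(\rho+1)\ell_L$ nodes.

Finally, let $S$ be any sample of $L$ that includes $X$. Every solution found in $S$ is also an ideal solution, and the least ideal solution of each search in the ideal run is established by $X$. By induction, all searches have the same result in both runs. As $\|S\|\ge n$, the bound in line 2 does not interfere. ■

**Corollary 2** *For a finite string language, the canonical RFSA with $n$ states is identified in polynomial time from a characteristic set of size $O(n^4)$.*

**Proof.** All words of the language are shorter than $n$, so $\ell_L\le n$. ■

**Example 1** Let $L=\{uv\mid u,v\in\{0,1\}^h,\ u_i=v_i=1\text{ for some }i\}$. The $2^h$ strings $u$ have distinct residuals, but each prefix length contributes at most $h+1$ primes. So PRIMES needs only polynomially much data in $h$, although every DFA for $L$ has at least $2^h$ states.

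**Remark** On a sample that includes no characteristic set, the automaton returned by PRIMES need not be residual. ♢

## 4 Discussion

There are two obstacles to polynomial characterizability. Separating strings may be too long, and a correct description may be too hard to find even with an NP oracle for the target. NFA and CFGs face both, unless the hierarchy collapses. Residual automata face only the first, since each of their states can be isolated by a few existential searches. When learning them from given data, the size of the deterministic automaton can therefore be replaced by the length parameter $\ell_L$.

This also bears on the conjecture in [18], which concerns grammars whose nonterminals are characterized by finitely many contexts or substructures. An RFSA is a right-linear grammar in which a single context suffices for each nonterminal. For these grammars, the theorem of Angluin and Kharitonov [3] has the following consequence (see Appendix A.1).

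**Proposition 1** *Under any of the cryptographic assumptions of [3], for instance that inverting RSA is intractable, RFSA for finite languages cannot be learned in polynomial time from MQs and EQs, even with CFGs as hypotheses.*

By Corollary 2, the same targets have polynomial characteristic sets. Under these assumptions, a lack of such sets therefore cannot be the general explanation for the difficulty of query learning. Theorem 1 accounts for the difference: a helpful sample answers arbitrary existential questions about the target, whereas an EQ only yields a counterexample of the teacher's choosing.

Two questions remain open. We do not know whether the equivalence in Theorem 1 holds for learners without advice when (H) is not assumed. Nor do we have an exact criterion for characteristic sets that are not stable, although Theorem 2 covers them.

## References

[1] S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *Proceedings of STOC*, 2016.

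[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[4] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526, 2000.

[5] L. Bohn and C. Löding. Constructing deterministic parity automata from positive and negative examples. *TheoretiCS*, 3, 2024.

[6] B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *Proceedings of IJCAI*, 2009.

[7] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[8] J.-Y. Cai. $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. *Journal of Computer and System Sciences*, 73(1):25–35, 2007.

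[9] J. Carme, R. Gilleron, A. Lemay, A. Terlutte, and M. Tommasi. Residual finite tree automata. In *Proceedings of DLT*, 2003.

[10] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[11] F. Denis, A. Lemay, and A. Terlutte. Learning regular languages using RFSA. In *Proceedings of ALT*, 2001.

[12] F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51:339–368, 2002.

[13] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *Proceedings of SODA*, 2020. arXiv:1907.05401.

[14] D. Gavinsky. On the quantum communication complexity of total functions. arXiv:2608.18784, 2026.

[15] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

[16] S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *Journal of Computer and System Sciences*, 52(2):255–267, 1996.

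[17] R. M. Karp and R. J. Lipton. Some connections between nonuniform and uniform complexity classes. In *Proceedings of STOC*, 1980.

[18] A. Kasprzik. One-shot learning and the polynomial characterizability barrier. Technical report 12-4, University of Trier, 2012.

[19] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 31(5):1501–1526, 2002.

[20] J. Moerman and M. Sammartino. Residuality and learning for nondeterministic nominal automata. *Logical Methods in Computer Science*, 18(1), 2022.

[21] R. M. Roth and G. Ruckenstein. Efficient decoding of Reed–Solomon codes beyond half the minimum distance. *IEEE Transactions on Information Theory*, 46(1):246–257, 2000.

[22] A. Russell and R. Sundaram. Symmetric alternation captures BPP. *Computational Complexity*, 7(2):152–162, 1998.

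[23] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

[24] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.

[25] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[26] H. Wang and P. Wu. Efficient randomized communication without large monochromatic rectangles. arXiv:2609.20763, 2026.

## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** We maintain a circuit deciding a set $V$ of pairs, which initially contains all $2^{2N}$ of them. We perform $2N+4$ rounds, stopping early if $V$ is empty.

In each round, we use Fact 1 to draw $v_1,\dots,v_{2K-1}$ independently and uniformly from $V$, and we add their first components to the output. Then we fix fresh random bits for SEL. We keep a pair $(a,X)\in V$ only if

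- $a$ differs from the first components of all the $v_i$, and
- $a$ is listed by SEL on $v_1,\dots,v_{2K-1},(a,X)$.

Each round enlarges the circuit for $V$ by an additive polynomial amount.

To estimate the fraction that is kept, let $v_{2K}$ be a further independent uniform element of $V$. Call an index $i\le2K$ *lucky* if the first component of $v_i$ occurs only once among $v_1,\dots,v_{2K}$ and is listed by SEL. At most $K$ indices are lucky. By symmetry, the index $2K$ is lucky with probability at most $1/2$, and this is exactly the event that $v_{2K}$ is kept.

So each round at least halves the expected size of $V$, and the final set is non-empty with probability at most $1/16$. The dominant pair can leave $V$ only if $a^*$ has been output or SEL fails to list it. The latter happens with total probability at most $(2N+4)/(100N)\le6/100$. Allowing probability $1/10$ for failures of the sampler, the total error is below $1/3$. ■

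**Proof of Lemma 3.** A *piece* is a tuple $P=(A,B,I,I')$, where $A,B$ are nonterminals and $I,I'$ are possibly empty intervals of non-marker positions, with $I$ to the left of $I'$. A *filling* of $P$ assigns bit strings $v,v'$ to $I,I'$ such that $A\Rightarrow^*vBv'$. Fillings can be recognized in polynomial time by the CYK algorithm. The *density* of $P$ is the fraction of all assignments that are fillings.

If $G$ has $\nu$ nonterminals, there are at most $\nu^2M^4$ pieces. Put $\eta=\varepsilon/(\nu^2M^4)$. For large $n$ we have $\eta\ge2^{-4n}$.

EXTRACT consists of Steps 1–3 below. The bounds on its time and on the length of its list hold for every $G$. For the probability estimates we assume $\mathcal L(G)=L_\varphi$.

*Step 1: Cutting a derivation into dense pieces.* Draw a uniformly random well-formed word $w$ and parse it. If $G$ does not generate $w$, return the empty list.

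If $w\notin L_\varphi$, its table points to some address. Then all but at most $d\le q^2/4$ of the $q^2$ independent uniform bits $y_1(i,v)$ are equal. By Hoeffding's inequality this has probability at most $2e^{-q^2/8}\le\varepsilon$. By a union bound, the probability that $w$ restricts to a filling of some piece of density below $\eta$ is also at most $\varepsilon$. Assume that neither event occurs.

Group the nonterminal nodes of the parse tree by the set of markers below them, ignoring nodes with no marker below. Each group is a path. Its lowest node either derives a marker directly or has markers below both children. The number $r$ of groups is therefore less than $6(cq+1)$.

Each path defines a piece. Its nonterminals $A$ and $B$ label the highest and the lowest node. Its intervals consist of the positions below the highest node that lie to the left and to the right of the lowest node. From now on we consider only these $r$ pieces. They have the following properties.

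- (i) They partition the non-marker positions, and each has density at least $\eta$.
- (ii) Any choice of one filling per piece yields a well-formed word of $\mathcal L(G)$.
- (iii) Each piece meets at most two segments, since its intervals contain no marker.

*Step 2: Separating the table from the cells.* Write an assignment to a piece $P$ as $(\xi,\zeta)$, where $\xi$ covers its positions in the table segments and $\zeta$ those in the last three segments. Let $f_P(\xi)$ be the fraction of all $\zeta$ for which $(\xi,\zeta)$ is a filling.

Draw $\lceil100M/\eta^2\rceil$ independent uniform values of $\zeta$. Let $Y_P$ be the set of those $\xi$ for which at least a fraction $\eta/4$ of these values give a filling. Membership in $Y_P$ can be tested in polynomial time.

There are at most $M2^M$ pairs $(P,\xi)$. By Hoeffding's inequality and a union bound, all observed fractions are within $\eta/8$ of $f_P(\xi)$, except with probability at most $2^{-n}\le\varepsilon$. Assume this. Then $f_P(\xi)\ge\eta/8$ for all $\xi\in Y_P$. Moreover, $Y_P$ contains every $\xi$ with $f_P(\xi)\ge\eta/2$. Since $f_P$ has mean at least $\eta$, the density of $Y_P$ is at least $\eta/2$.

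*Step 3: Producing almost constant tables.* For every address $j$, do the following with independent randomness.

Choose the table segments uniformly subject to $y_g(i,v)=j_g$ for all $g,i,v$. By (iii), no piece contains all three shares of an entry. The restriction to any single piece $P$ is therefore uniformly distributed. Apply Fact 3 to this restriction, with the set $Y_P$, the density bound $\eta/2$, and $\delta=\varepsilon/(kr)$. Call the result $\xi_{P,j}$. Together these results define a table $y^j$. If $|Err_j(y^j)|\le d$, add $List(Err_j(y^j))$ to the output.

The output has at most $kq$ members. Except with probability $\varepsilon$, all calls of Fact 3 succeed. A piece has at most $2q$ table positions and $\ln(2/(\eta\delta))=O(n)$, so each successful call changes $O(\sqrt{qn})$ bits. Each changed bit affects one table entry. As $q\ge n^4$, we then have for every $j$

$$|Err_j(y^j)|=O(cq\sqrt{qn})=O\!\left(\frac{c}{\sqrt n}\cdot\frac{q^2}{n}\right),$$

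which is at most $d$ for large $n$.

*Some cell remains unconstrained.* Fix the outcome of Steps 1 and 2. Call a cell *cut* if one of its shares is not contained in a single interval of a piece. A cut cell contains the first position of some interval, so at most $2r$ cells are cut.

Let $j$ be the address of an uncut cell, and let $P$ contain at least one of its shares. Let $\sigma_{P,j}(\zeta)\in\{0,1\}^m$ be the sum of the shares of that cell which lie in $P$. For $\xi\in Y_P$, say that $(P,\xi)$ *blocks* $j$ if $\sigma_{P,j}$ takes at most $2^{m-1}$ values on the fillings $(\xi,\zeta)$.

For uniform $\zeta$, the sums $\sigma_{P,j}(\zeta)$ belonging to different cells are independent and uniform. So if $(P,\xi)$ blocks $h$ addresses, then $\eta/8\le f_P(\xi)\le2^{-h}$. This gives $h\le4n+3$.

Call $j$ *bad* if its cell is cut or some $(P,\xi_{P,j})$ blocks $j$, and let $\beta_j$ be the probability of this event. The key observation is that, for each $P$, the distribution of $\xi_{P,j}$ does not depend on $j$: it results from applying the same algorithm to a uniform input. Summing over $j$ for one piece at a time, we obtain

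$$\sum_j\beta_j\le2r+r(4n+3)=O(n^5\log n),$$

which is at most $k/2$ for large $n$. The events for different addresses are independent. By the inequality of arithmetic and geometric means, all addresses are bad with probability at most $2^{-k}\le\varepsilon$.

We have excluded five events of probability at most $\varepsilon$ each. Outside them, all calls in Step 3 succeed and some address $j$ is not bad. Every $\xi_{P,j}$ then lies in $Y_P$ and so extends to a filling. By (iii), at least two pieces hold shares of the cell $u_j$. Select two of them, and fix arbitrary extensions for all other pieces.

For each of the two selected pieces, $\sigma_{P,j}$ ranges over more than half of $\{0,1\}^m$. Every vector is a sum of one element from each of two such sets. By (ii), for every $u\in\{0,1\}^m$ the grammar thus generates a word with table $y^j$ and $u_j=u$.

All these words belong to $L_\varphi$. So $\Psi_j(y^j,u)$ is false for every $u$, and $y^j$ does not point to $j$. Since $|Err_j(y^j)|\le d$, this means that $List(Err_j(y^j))$ contains a solution. ■

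**Proof of Proposition 1.** Under the stated assumptions, no polynomial-time algorithm predicts NFA languages from MQs and random examples of bounded length under arbitrary distributions [3]. We construct such a predictor from a learner as in the proposition.

Restricted to the length bound, the unknown language $L$ has an acyclic NFA of polynomial size with a single initial state. Let $L_p$ be the language accepted from its state $p$. For the analysis, choose independent random strings $\pi_p\in\{0,1\}^h$ and put

$$L'=0L\ \cup\ \bigcup_p1\pi_pL_p .$$

Suppose the $\pi_p$ are distinct. Attach to the NFA a prefix tree in which $0$ leads to the old initial state and $1\pi_p$ leads to $p$. In the resulting automaton, every state is the only one reached by some word. It is therefore an RFSA of polynomial size for the finite language $L'$.

We run the learner for the polynomial number of steps it is allowed on such a target. An MQ for $0w$ is answered according to $L$, and every other MQ with 'no'. As in [2], an EQ is replaced by a test on polynomially many random examples $0w$. An error is returned as a counterexample, and a hypothesis that passes the test is used for prediction.

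These answers are valid for $L'$ unless an MQ begins with some $1\pi_p$. The simulation does not depend on the $\pi_p$. Hence such a query, or a collision among the $\pi_p$, has probability at most $2^{-h}$ times a polynomial in $h$ and the input parameters. For a suitable polynomial $h$ this is negligible. So with high probability the learner produces a hypothesis that passes its test and predicts $L$ accurately, contradicting [3]. ■
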